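\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{An Elementary Proof of the Regret Bound for\\
Reliability-Aware Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing diverse data from sources that may fail requires learning which sources
can be trusted. The ProbDPP algorithm of Sarlak and Razi does this with KL-UCB
indices, and their main theorem bounds its regret by an explicit multiple of
$\log T+c\log\log T$ plus $O(1)$, for every $c>0$. Their proof leaves both of its
probabilistic steps to the standard KL-UCB analysis, which is based on peeling and
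gives an unbounded remainder. We give a short, self-contained proof of the full
statement. One integrable random variable limits how far any index can fall below
its mean, and one application of Jensen's inequality counts the suboptimal rounds.
The proof makes the remainder explicit and also covers $c=0$.
\end{abstract}

\section{Introduction}

A language model can take in only a small part of the material that retrieval
systems, tools and sensors offer, and some of the requested material never
arrives. \citet{sarlak2026} model this situation by scoring a set of $K$ sources
with a log-determinant plus a reward for the reliability of each source. Their
algorithm, ProbDPP, learns the reliabilities online, and their Theorem~4.1 bounds
its regret.

Their proof charges each suboptimal round to a selected item with a large index.
It then invokes two facts without proof. The first is that, with high probability,
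all indices stay above their means. The regret on the complementary event is not
estimated. The second is that the expected number of charges to an item is at most
the stated leading term plus $O(1)$. These two steps contain the difficulty, and
the standard results do not settle them. Even for $K=1$, the theorems of
\citet{garivier2011} and \citet{cappe2013} take $c=3$ and exceed the required bound
by an amount that grows with $T$.

We avoid estimating the probability that optimism fails, and bound the \emph{size}
of the failure instead. At time $t$, no index is more than $(M/t)^{1/6}$ below its
mean, where $M$ is a single random variable with finite expectation. Once an item
has been observed a constant times $M$ times, this error is so small that it only
adds a constant to the exploration threshold. The rest is a count of visits of a
random walk to a half-line.

\paragraph{Contributions.}
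\begin{enumerate}
\item We replace the deviation analysis of KL-UCB by a pathwise inequality. Its
only probabilistic input is that a binomial probability is at most one
(Lemma~\ref{lem:optimism}).
\item We obtain the counting bound, with a constant remainder, from a telescoping
sum (Lemma~\ref{lem:count}).
\item We deduce the regret theorem at full strength (Theorem~\ref{thm:main}). This
includes tied optimal actions, reliabilities equal to $0$ or $1$, and items whose
divergence in the bound is infinite. The proof needs no peeling, maximal
inequality, Chernoff bound, optional stopping, or parameter tuned to $T$.
\end{enumerate}

\section{Related Work}

The theorem and the charging step are due to \citet{sarlak2026}. Charging regret
to individual items is a standard device for combinatorial semi-bandits
\citep{kveton2015}. We keep this step and add an error term to it, so that it holds
on every sample path.

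For ordinary bandits, \citet{garivier2011} control underestimation by a
self-normalized inequality proved by peeling. Their bound loses a factor
arbitrarily close to one in the leading term. \citet{cappe2013} obtain the exact
leading term with a remainder of order $\sqrt{\log T}$, and \citet{maillard2017}
proves boundary-crossing estimates that allow $c=0$. From this line of work we use
only the observation that an item is selected at most once at each sample size
\citep[Lemma~7]{garivier2011}.

The closest argument to ours is that of \citet{honda2019}, which also avoids
peeling and allows $c=0$. Honda bounds the number of rounds in which the best arm
is underestimated by a fixed margin, using a sum of exponentiated empirical
divergences and an inequality like the left half of \eqref{eq:kl} below. The margin
then enters the leading constant, and the remainder diverges as the margin shrinks.
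Lemma~\ref{lem:optimism} builds on this idea but treats all margins at once, which
gives the exact constant and a bounded remainder together. Fine second-order bounds
are known, by longer arguments, for the IMED policy \citep{honda2015} and for
Gaussian rewards with a known horizon \citep{ren2024}.

The other ingredients also have precedents. Treating the shortfall of an index as
a random variable appears in the analysis of MOSS in
\citet[Chapter~9]{lattimore2020}, and \citet{qin2017} dominate all sampling errors
by one random variable. Our estimate of $\E M$ is the usual computation from the
method of types \citep[Chapter~11]{cover2006}. Lemma~\ref{lem:count} is a bound on
a renewal function and, with a different constant, follows from \citet{stone1972}.
We prove it directly, and none of the results in this section is assumed below.

\section{Problem Formulation}

There are $N$ items with unknown reliabilities $\alpha_i\in[0,1]$. The action set
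$\mathcal A$ consists of the $K$-element subsets of $[N]$. In round $t$ the learner
picks $A_t\in\mathcal A$ and sees an independent $\mathrm{Bernoulli}(\alpha_i)$
outcome for each $i\in A_t$.

\subsection{The ProbDPP Objective}

Given a Gram matrix $G$ and $\varepsilon>0$, put $g(a)=\log\det G_{a,a}$ and
$\beta_\varepsilon=2\log\frac{1+\varepsilon}{\varepsilon}>0$. The value of an
action is
\begin{align}
f(a)&=g(a)+\sum_{i\in a}2\bigl[\alpha_i\log(1+\varepsilon)
      +(1-\alpha_i)\log\varepsilon\bigr]\nonumber\\
    &=g(a)+2K\log\varepsilon+\beta_\varepsilon\sum_{i\in a}\alpha_i .
\label{eq:f}
\end{align}

\subsection{Feedback and Estimation}

As usual, we draw the outcomes in advance. The $n$th selection of item $i$ reveals
$X_{i,n}\sim\mathrm{Bernoulli}(\alpha_i)$, and these variables are independent. Let
$p_{i,n}$ be the average of $X_{i,1},\dots,X_{i,n}$, and let $n_i(t)$ count the
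selections of $i$ in the first $t$ rounds.

Write $P_v$ for the Bernoulli law with mean $v$, and
\[
\kl(p,v)=D_{\mathrm{KL}}(P_p\|P_v)=p\log\frac pv+(1-p)\log\frac{1-p}{1-v},
\]
with the usual conventions at $0$ and $1$. For $p<s<1$, the derivative
$\partial_s\kl(p,s)=\frac{s-p}{s(1-s)}$ lies between $4(s-p)$ and $\frac1{1-s}$.
Thus $\kl(p,\cdot)$ increases on $[p,1]$, and integration gives
\begin{equation}
2(v-u)^2\;\le\;\kl(p,v)-\kl(p,u)\;\le\;\frac{v-u}{1-v}
\qquad(p\le u\le v<1).
\label{eq:kl}
\end{equation}
The case $u=p$ and the symmetry $\kl(p,v)=\kl(1-p,1-v)$ give Pinsker's inequality
$\kl(p,v)\ge2(p-v)^2$.

\subsection{Action Selection and Approximate Optimism}

Fix $c\ge0$ and let $h(t)=\log t+c\log\log t$. With $n=n_i(t-1)$, the index of item
$i$ is
\[
U_i(t)=\max\{u\in[0,1]:\ n\,\kl(p_{i,n},u)\le h(t)\},
\]
and $U_i(t)=1$ if $n=0$. ProbDPP \citep[Algorithm~1]{sarlak2026} substitutes the
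indices for the reliabilities in \eqref{eq:f} and plays
\begin{equation}
A_t\in\arg\max_{a\in\mathcal A}
\Bigl\{g(a)+\beta_\varepsilon\sum_{i\in a}U_i(t)\Bigr\},
\label{eq:alg}
\end{equation}
with any rule for ties. Since $h(1)$ is undefined and $h(2)$ can be negative, we
allow arbitrary actions in the first two rounds. For $t\ge3$, the function $h$ is
increasing and $h(t)\ge\log t$.

\begin{lemma}[Approximate optimism]\label{lem:optimism}
Define
\begin{equation}
M=\sum_{i=1}^N\sum_{n\ge1}n^{-3}e^{\,n\,\kl(p_{i,n},\alpha_i)}\;\ge\;1,
\qquad
\delta_t=\bigl(Me^{-h(t)}\bigr)^{1/6}.
\label{eq:M}
\end{equation}
Then $\E M\le3N$, and $U_i(t)+\delta_t\ge\alpha_i$ for all $i$ and all $t\ge3$.
\end{lemma}
\noindent\emph{Proof.} See Appendix~\ref{app:optimism}.

\begin{lemma}[Counting sample sizes]\label{lem:count}
If $\alpha_i<q<1$ and $y\ge0$, then
\[
\sum_{n\ge1}\Pr\bigl(n\,\kl(p_{i,n},q)\le y\bigr)
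\;\le\;\frac{y+(1-q)^{-1}}{\kl(\alpha_i,q)} .
\]
\end{lemma}
\noindent\emph{Proof.} See Appendix~\ref{app:count}.

\paragraph{Interpretation.}
By Lemma~\ref{lem:optimism}, adding $\delta_t$ to every index makes all of them
optimistic. This common shift does not change the choice in \eqref{eq:alg}.
Lemma~\ref{lem:count} bounds the expected number of sample sizes at which a false
reliability $q$ remains plausible.

\section{Performance Analysis}

\subsection{Benchmark and Regret}

Let $A^\star$ maximize $f$. Put $\Delta(a)=f(A^\star)-f(a)$,
$\Delta_{\max}=\max_a\Delta(a)$ and $\Reg_T=\sum_{t=1}^T\Delta(A_t)$. For each item,
set
\[
\Delta_i=\min\{\Delta(a):\ i\in a,\ \Delta(a)>0\},
\qquad
\alpha_i^+=\min\Bigl\{1,\ \alpha_i+\frac{\Delta_i}{K\beta_\varepsilon}\Bigr\},
\]
where $\min\emptyset=+\infty$. To state the remainder, fix any $\eta\in(0,1/3]$ such
that
\begin{equation}
3\eta\le\frac{\Delta_i}{K\beta_\varepsilon}\ \text{ for all }i,
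\qquad
3\eta\le1-\alpha_i\ \text{ whenever }\alpha_i<1 .
\label{eq:eta}
\end{equation}
Such an $\eta$ exists for every instance.

\begin{theorem}[ProbDPP regret with an explicit remainder]\label{thm:main}
Suppose that $\Delta_{\max}<\infty$. For every $c\ge0$ and $T\ge3$,
\begin{equation}
\E[\Reg_T]\;\le\;\Delta_{\max}\Biggl(\,\sum_{i:\,\alpha_i^+<1}
\frac{h(T)+2(1-\alpha_i^+)^{-1}}{\kl(\alpha_i,\alpha_i^+)}
+\frac{4N^2}{\eta^{8}}\Biggr).
\label{eq:explicit}
\end{equation}
In particular, with a remainder that depends on neither $T$ nor $c$,
\begin{equation}
\E[\Reg_T]\;\le\;\Delta_{\max}\sum_{i=1}^N
\frac{\log T+c\log\log T}{D_{\mathrm{KL}}(P_{\alpha_i}\|P_{\alpha_i^+})}+O(1).
\label{eq:source}
\end{equation}
\end{theorem}

For $c>0$, inequality \eqref{eq:source} is Theorem~4.1 of \citet{sarlak2026}, whose
statement also has $\Delta_{\max}<\infty$. It follows from \eqref{eq:explicit}
because each omitted summand is either $0$ (when $\alpha_i<\alpha_i^+=1$) or
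$+\infty$ (when $\alpha_i=1$).

\paragraph{Proof idea.}
Lemma~\ref{lem:optimism} lets us charge each suboptimal round to a selected item
whose index is at least $\alpha_i^+-\delta_t$. Charges made at sample sizes
$n<\eta^{-8}M$ cost a constant in expectation. At any later charge, the empirical
mean is well below the index. This forces $h(t)$ to be at least a constant times
$n$, and so $n\delta_t\le1$. Removing $\delta_t$ then raises the threshold by only a
constant, and Lemma~\ref{lem:count} applies. The full proof is in
Appendix~\ref{app:main}.

\section{Discussion and Limitations}

The proof uses no property of $g$ except that it is known and finite. When $K=1$,
$g$ is constant and $\alpha^\star=\max_j\alpha_j$, the charged item is the selected
item. The same proof then shows that Bernoulli KL-UCB with threshold $\log t$ pulls
a suboptimal arm $i$ at most $\log T/\kl(\alpha_i,\alpha^\star)+O(1)$ times in
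expectation.

The term $N^2\eta^{-8}$ was chosen to keep the proof short and is too large to be
useful at practical horizons. As in the original theorem, the maximization in
\eqref{eq:alg} is exact, and we make no claim about greedy approximations. Both
lemmas are proved for binary outcomes only.

\section{Conclusion}

The ProbDPP regret bound holds as stated, with a bounded remainder for every
exploration constant. Bounding the size of the optimism error on each sample path
reduces its proof to a binomial estimate, Jensen's inequality and the calculus
bound \eqref{eq:kl}.

\section*{Impact Statement}

This note concerns the analysis of an existing algorithm and introduces no new
system or data.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:optimism}}\label{app:optimism}

For each of the at most $n+1$ possible values $p=k/n$ of $p_{i,n}$,
\[
\Pr(p_{i,n}=p)\,e^{\,n\,\kl(p,\alpha_i)}=\binom nk p^k(1-p)^{n-k}\le1 .
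\]
Hence $\E M\le N\sum_{n\ge1}(n+1)n^{-3}\le3N$.

Suppose that $U=U_i(t)<\alpha_i$, since otherwise there is nothing more to prove.
Then $n=n_i(t-1)\ge1$, and $p=p_{i,n}$ satisfies $p\le U<1$. It follows that
$\alpha_i<1$ and, by continuity, that $n\,\kl(p,U)=h(t)$. Using \eqref{eq:M},
\eqref{eq:kl} and $e^{2s}\ge(2s)^3/6\ge s^3$ for $s\ge0$, we get
\[
Mn^3\;\ge\;e^{\,n\,\kl(p,\alpha_i)}\;\ge\;e^{h(t)}e^{2n(\alpha_i-U)^2}
\;\ge\;e^{h(t)}\,n^3(\alpha_i-U)^6 .
\]
Cancelling $n^3$ gives $\alpha_i-U\le\delta_t$. \qed

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

Drop the subscript $i$, and let $d=\kl(\alpha,q)$ and $E_n=\{n\,\kl(p_n,q)\le y\}$.
The likelihood ratios $R_n=P_q(X_n)/P_\alpha(X_n)$ are independent and satisfy
\[
R_n\ge1-q,\qquad \E R_n\le1,\qquad \E[-\log R_n]=d .
\]
Put $Z_0=e^y/(1-q)$ and
\[
Z_n=Z_0R_1\cdots R_n=Z_0\,e^{\,n\,\kl(p_n,\alpha)-n\,\kl(p_n,q)} .
\]
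On $E_n$ we have $Z_n\ge1/(1-q)$, so both $Z_n$ and $Z_{n+1}$ are at least $1$.

Let $\varphi(z)=1-z$ for $0<z\le1$ and $\varphi(z)=-\log z$ for $z\ge1$. This
function is convex, decreasing and at most $1$. By Jensen's inequality, the drift
\[
\E\bigl[\varphi(Z_{n+1})-\varphi(Z_n)\,\big|\,X_1,\dots,X_n\bigr]
\]
is nonnegative for every $n\ge0$. On $E_n$ it equals $\E[-\log R_{n+1}]=d$. Taking
expectations and summing over $0\le n\le m$ gives
\[
d\sum_{n=1}^m\Pr(E_n)\;\le\;\E\varphi(Z_{m+1})-\varphi(Z_0)
\;\le\;1+y+\log\frac1{1-q}\;\le\;y+\frac1{1-q}.
\]
Let $m\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Charging a round.}
Let $t\ge3$ and $\Delta(A_t)>0$. Lemma~\ref{lem:optimism} and \eqref{eq:alg} give
\begin{align*}
g(A^\star)+\beta_\varepsilon\sum_{i\in A^\star}\alpha_i
&\le g(A^\star)+\beta_\varepsilon\sum_{i\in A^\star}\bigl(U_i(t)+\delta_t\bigr)\\
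&\le g(A_t)+\beta_\varepsilon\sum_{i\in A_t}\bigl(U_i(t)+\delta_t\bigr).
\end{align*}
Thus $\Delta(A_t)\le\beta_\varepsilon\sum_{i\in A_t}(U_i(t)+\delta_t-\alpha_i)$.
Since $\Delta_i\le\Delta(A_t)$ for all $i\in A_t$, some $i\in A_t$ satisfies
\begin{equation}
U_i(t)+\delta_t\;\ge\;\alpha_i+\frac{\Delta_i}{K\beta_\varepsilon}.
\label{eq:charge}
\end{equation}
Choose such an $i$ and charge the round to the pair $(i,n)$, where $n=n_i(t-1)$. No
pair is charged twice, because selecting $i$ increases its count.

\paragraph{Removing the error term.}
We claim that if round $t$ is charged to $(i,n)$ with $n\ge\eta^{-8}M$, then
\begin{equation}
\alpha_i^+<1
\qquad\text{and}\qquad
n\,\kl(p_{i,n},\alpha_i^+)\le h(t)+\frac1{1-\alpha_i^+}.
\label{eq:claim}
\end{equation}
Write $\alpha=\alpha_i$, $q=\alpha_i^+$, $p=p_{i,n}$, $h=h(t)$, $\delta=\delta_t$ and
$u=q-\delta$. The assumption on $n$ gives $M\le n$ and $\eta^4\sqrt n\ge1$, so
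\begin{equation}
\eta^2n\;\ge\;\eta^{-2}\sqrt n\;\ge\;9\log n .
\label{eq:large}
\end{equation}
Since $e^h\ge t\ge n$, we have $\delta^6\le M/n\le\eta^8$, and hence
$\delta\le\eta$. Now \eqref{eq:charge} and \eqref{eq:eta} give
$\alpha+2\eta\le U_i(t)\le1$. So $\alpha<1$, and $q\ge\alpha+3\eta$ by
\eqref{eq:eta}. Also $p\le\alpha+\eta$, because Pinsker's inequality, \eqref{eq:M}
and \eqref{eq:large} give
\[
2n(p-\alpha)^2\;\le\;\log(Mn^3)\;\le\;4\log n\;\le\;\eta^2n .
\]
These estimates and \eqref{eq:charge} show that $p+\eta\le u\le U_i(t)$. By the
definition of the index and Pinsker's inequality,
\begin{equation}
h\;\ge\;n\,\kl(p,u)\;\ge\;2\eta^2n .
\label{eq:h}
\end{equation}
In particular $h\ge18\log n$ by \eqref{eq:large}. Therefore
$(n\delta)^6\le n^7e^{-h}\le e^{-h/2}$, that is,
\begin{equation}
n\delta\;\le\;e^{-h/12}\;\le\;1 .
\label{eq:small}
\end{equation}

Suppose that $q=1$. Then $1-u=\delta\le e^{-h/12}$ and $1-p\ge\eta$. The binary
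entropy is less than $1$, and $\eta h\ge2\eta^{-5}>24$ by \eqref{eq:h}, so
\[
\kl(p,u)\;\ge\;(1-p)\log\frac1{1-u}-1\;\ge\;\frac{\eta h}{12}-1
\;\ge\;\frac{\eta h}{24}.
\]
With \eqref{eq:h} this gives $n\le24/\eta<\eta^{-8}$, a contradiction. Hence $q<1$,
and \eqref{eq:kl}, \eqref{eq:h} and \eqref{eq:small} yield
\[
n\,\kl(p,q)\;\le\;n\,\kl(p,u)+\frac{n\delta}{1-q}\;\le\;h+\frac1{1-q}.
\]
This proves \eqref{eq:claim}.

\paragraph{Summing the charges.}
The first two rounds and the pairs with $n<\eta^{-8}M$ account for at most
$2+N(\eta^{-8}M+1)$ rounds. By Lemma~\ref{lem:optimism}, this quantity has
expectation at most $4N^2\eta^{-8}$. Every other pair charged by time $T$ satisfies
\eqref{eq:claim} with $h(T)$ in place of $h(t)$. For each $i$ with $\alpha_i^+<1$,
Lemma~\ref{lem:count} with $q=\alpha_i^+$ and $y=h(T)+(1-q)^{-1}$ bounds the expected
number of such pairs by
\[
\frac{h(T)+2(1-\alpha_i^+)^{-1}}{\kl(\alpha_i,\alpha_i^+)} .
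\]
Each suboptimal round costs at most $\Delta_{\max}$, and \eqref{eq:explicit}
follows. \qed

\end{document}
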